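# Exact Prophet Inequalities for Markov Decision Processes via Adaptive Batching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an agent in a finite-horizon Markov decision process can gain by seeing its rewards $L$ steps ahead rather than $\ell$ steps ahead. In optimal stopping with $\ell=1$, the answer is the factor $2$ of the prophet inequality. For general processes, sharp results were known only against agents with no lookahead. We address the problem with adaptive batching policies, whose Bellman equations let us price the extra information state by state. For $\ell=1$, we give an exact formula for the largest ratio of optimal values, for every transition kernel and every $L$. It yields the tight $1/(k+1)$ prophet inequality for acyclic graphs of width $k$, improving the $1/(2k)$ guarantee of Cristi and Oren. For all $1\le\ell<L\le H$, we prove that the worst ratio over processes with $A$ actions and horizon $H$ is exactly $A^{L-\ell-1}\big(1+(A-1)(H-L+1)\big)$, and that adaptive batching attains it.

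## 1 Introduction

In many sequential decision problems, rewards are revealed shortly before they can be collected. A driver sees the next few ride requests, and a storage operator sees the next few prices. Extending such a forecast is costly, so one would like to know how much a longer forecast can be worth.

The classical answer concerns optimal stopping. A gambler who sees only the current reward can earn half as much as a prophet who sees all of them [9]. Merlis, Baudry and Perchet [12] brought this kind of comparison to Markov decision processes (MDPs). They characterized the ratio between an agent with $L$ steps of lookahead and an agent with none, and left open the comparison between two lookahead agents. The latter is the true analogue of the prophet inequality. It is harder because the weaker agent's value is no longer determined by the expected rewards. When $\ell\ge2$, that agent's windows also overlap, so its state is correlated with the rewards it is about to see.

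We overcome this with the adaptive batching policies (ABPs) of Merlis [11], which were introduced for planning and regret minimization. An ABP reads its lookahead in batches whose lengths depend on the time and state, and each batch begins with fresh information. We use ABPs as the gambler in a prophet inequality.

Our first result gives the exact prophet constant of every batching rule that satisfies a mild consistency condition (Theorem 1). With unit batches, it settles the comparison between one-step and $L$-step lookahead in every MDP. It also closes the gap left by Cristi and Oren [4] for acyclic graphs (Corollary 3). Our second result gives the exact worst-case ratio between any two lookahead ranges, and the exact ratio in every tree (Theorem 4). Its upper bounds are achieved by ABPs, while its lower bounds hold for all $\ell$-step policies.

### 1.1 Related Work

The closest work is [12]. Since lookahead can be ignored, its results bound our ratio by $\min\{SAH,(H-L+1)A^L\}$, where $S$ is the number of states. We improve these two terms by factors of at least $A\ell$ and $A^\ell$, respectively. We borrow several tools from that paper: the conditional reaching probabilities in (2), the use of duality to find hard rewards, and trees with a waiting state.

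Cristi and Oren [4] study one-step lookahead in directed acyclic graphs. For width $k$, they guarantee $1/(2k)$ of the prophet's value and show that more than $1/(k+1)$ is impossible. They attain $1/(k+1)$ when the graph can be covered by $k$ internally disjoint paths. Prophet inequalities are also known for other specific controlled processes, such as resource allocation in Markov chains [8] and trading [1, 2]. The trading models have signed rewards, which we do not consider.

Bellman equations for one-step lookahead appear in [10], and those for ABPs in [11]. Pla et al. [14] study the complexity of planning with overlapping windows of transition lookahead. Our focus is the ratio between optimal values.

Our proofs also use classical ideas. Rare and large rewards ("long shots") are extremal in optimal stopping [7]. Bounding a clairvoyant agent through the value function of an online agent is the pathwise method of [5], known in stochastic control as information relaxation [3]. Our hard instances use potential-based reward shaping [13].

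## 2 Setting

We consider an MDP with $S$ states, $A\ge2$ actions, horizon $H$, transition kernels $P=(P_h)$ and a fixed initial state $s_1$. We write $(P_hV)(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$. A *node* is a pair $c=(h,s)$ that some policy reaches with positive probability.

The rewards at step $h$ form a random table $R_h=(R_h(s,a))_{s,a}$ with nonnegative, integrable entries. The tables are independent of each other and of the transition noise. Entries of the same table may be correlated. All distributions are known, and transitions are not observed in advance, except in Proposition 7.

**Lookahead policies.** An $L$-step policy chooses $a_h$ using its trajectory, a private random seed and the tables $R_1,\dots,R_{h+L-1}$. We denote its optimal value by $V^L$, so $V^H$ is the prophet's value. A *blind* policy sees no rewards. The *prophet constant* $\rho_{\ell,L}(P)$ is the smallest $\rho$ such that
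$$V^L\le\rho\,V^\ell\qquad\text{for all reward distributions.}$$

**Example 1.** An agent can take a sure reward of $1$, or move to a node $c$ that pays $1/\epsilon$ with probability $\epsilon$. Then $V^1=1$ and $V^2=2-\epsilon$. The two-step agent almost never visits $c$, yet it is there whenever $c$ pays. Theorem 1 shows that this difference between two visiting probabilities accounts for the entire worst-case gain.

### 2.1 Adaptive Batching Policies

A *batching rule* $B$ assigns a length $B_c\in\{1,\dots,H-h+1\}$ to each node $c=(h,s)$. It cuts any trajectory into batches starting at $t_1=1$ and $t_{i+1}=t_i+B_{(t_i,s_{t_i})}$. Let $E_c$ be the event that a batch starts at node $c$. This event is determined by $s_{1:h}$, so it is defined for every policy.

An ABP with rule $B$ may use only $R_1,\dots,R_{t_{i+1}-1}$ during its $i$th batch. Let $U(B)$ be the best value of such a policy, and let $U^\ell$ be the maximum of $U(B)$ over rules with lengths at most $\ell$. Then $U^\ell\le V^\ell$ and $U^1=V^1$.

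When a batch starts at step $h$, everything seen so far is independent of $R_h,\dots,R_H$. Inside the batch, the agent faces an ordinary MDP with known rewards. Backward induction therefore gives the Bellman equations of [11], here for reward lookahead. We have $U(B)=U_1(s_1)$, where $U_{H+1}\equiv0$ and
$$U_h(s)=\mathbb E[\mathfrak Q_c(R)],\qquad \mathfrak Q_c(R)=\max_\phi\ \mathbb E^\phi\Big[\sum_{t=h}^{h+B_c-1}R_t(s_t,a_t)+U_{h+B_c}(s_{h+B_c})\,\Big|\,s_h=s,\,R\Big].\tag{1}$$
The maximum is over deterministic Markov policies.

We call $B$ *consistent* if, at each node, either all feasible trajectories through it start a batch there or none does. Nodes of the first kind are *checkpoints*. All state-independent rules are consistent, including the unit rule $\mathbf 1$.

## 3 The Prophet Constant of a Batching Rule

Fix a rule $B$, and let $d^\pi(c)=\Pr^\pi(E_c)$. An $L$-step agent first sees the rewards of $c=(h,s)$ at step $\tau(c)=\max\{1,h-L+1\}$. Let $q_c(s_{1:\tau(c)})$ be the largest probability of $E_c$ that a blind continuation of the history $s_{1:\tau(c)}$ can achieve. Define
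$$\bar d^\pi_L(c)=\mathbb E^\pi\big[q_c(s_{1:\tau(c)})\big]\ \ge\ d^\pi(c).\tag{2}$$
This is the probability of $E_c$ for an agent that follows $\pi$ until $c$ becomes visible and then heads for it.

For $f\ge0$ that vanishes wherever $E_c$ is impossible, define the *covering number*
$$\operatorname{cov}(f)=\min\{\lambda\ge0:\ \lambda d^\sigma\ge f\text{ for some blind policy }\sigma\}.$$
Blind policies are mixtures of finitely many deterministic ones. Hence $\operatorname{cov}$ is the value of a linear program, and it is monotone, subadditive and convex. Finally, let
$$\Gamma_L(B)=1+\max_{\pi\text{ blind}}\operatorname{cov}\big(\bar d_L^\pi-d^\pi\big).$$
By convexity, a deterministic $\pi$ attains the maximum.

**Theorem 1.** *For every MDP, every rule $B$ and every $L\ge1$, all reward distributions satisfy*
$$V^L\le\Gamma_L(B)\,U(B).$$
*If $B$ is consistent, no smaller constant is valid, even for mutually independent rewards in $[0,1]$ that each take at most two values.*

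The proof is in Appendix A.

*Proof sketch.* Let $w_c=\mathbb E[\mathfrak Q_c(R)]-\mathfrak Q_c(0)$ be the expected surplus of the batch at $c$. By (1), no blind policy can accumulate more than $U(B)$ of this surplus. An $L$-step agent gains over the ABP only by arriving at $c$ when the realized surplus is high, and this gain is at most $(\bar d_L^\pi(c)-d^\pi(c))w_c$. Covering $\bar d_L^\pi-d^\pi$ gives the upper bound. For the lower bound, we place long shots according to an optimal dual solution of the covering program. We then add deterministic rewards that make all blind policies equally good. ∎

### 3.1 Consequences

For $L=H$, the quantity $\bar d^\pi_L(c)$ equals $d^*(c)=\max_\sigma d^\sigma(c)$. Its covering number is
$$\kappa(B)=\operatorname{cov}(d^*)=\min_{\sigma}\ \max_{c:\,d^*(c)>0}\ \frac{d^*(c)}{d^\sigma(c)}.$$
This is a version of the coverability coefficient [12, 15] that counts only batch starts and ignores actions.

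**Corollary 2.** *Every MDP satisfies $\rho_{1,L}(P)=\Gamma_L(\mathbf 1)$ for all $L$. Moreover, $\kappa(B)\le\Gamma_H(B)\le\kappa(B)+1$ for every rule $B$.*

*Proof.* The unit rule is consistent and $U(\mathbf 1)=V^1$. Monotonicity gives $\operatorname{cov}(d^*-d^\pi)\le\kappa(B)$. Subadditivity and $\operatorname{cov}(d^\pi)\le1$ give $\kappa(B)\le1+\operatorname{cov}(d^*-d^\pi)$. ∎

In particular, a polynomial-size linear program over occupancy measures determines $\rho_{1,H}(P)$ up to an additive $1$.

**Acyclic graphs.** In the basic model of [4], an agent walks from the source to the sink of a directed acyclic graph $G$. Every vertex lies on a source–sink path. On reaching a vertex, the agent sees the nonnegative values of its outgoing edges, and these are independent across vertices. The *width* of a set of vertices is the size of its largest subset in which no vertex can reach another in $G$.

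**Corollary 3.** *The supremum, over value distributions, of the ratio between the prophet's value and the best online value in $G$ is*
$$1+\max_{p}\ \operatorname{width}\big(V(G)\setminus p\big),$$
*where $p$ ranges over source–sink paths. If $G$ has width $k$, this number is $k$ or $k+1$. In particular, the online agent earns at least $1/(k+1)$ of the prophet's value.*

The proof is in Appendix A.3. In optimal stopping, $k=1$ and the path that stops immediately gives the classical constant $2$.

**The role of adaptivity.** Consider the following variant of an example from [11]. A complete $A$-ary tree with $\ell\ge2$ levels is entered at step $2$ or at step $2+\lfloor\ell/2\rfloor$, according to a fair coin. Its leaves lead to one absorbing state, and $H=\ell+\lfloor\ell/2\rfloor+1$.

Use length $\ell$ at the root and unit batches outside the tree. Then $d^\pi$ does not depend on $\pi$, so $\Gamma_H(B)=1$. In contrast, a state-independent rule with lengths at most $\ell$ starts a batch during the last $\ell$ steps. For one outcome of the coin, this happens at depth at least $\lfloor\ell/2\rfloor$ in the tree. Its constant is therefore at least $A^{\lfloor\ell/2\rfloor}$, by Corollary 2.

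## 4 Comparing Any Two Lookahead Ranges

We now let the weaker agent use any $\ell$-step policy. Write $D=L-\ell$ and $n=H-L+1$.

An MDP is a *tree* if its transitions are deterministic and every node after step $1$ has a unique parent node. For a path $p=(p_1,\dots,p_H)$ in a tree, let $F(p)$ consist of:

- the nodes $D$ steps below $p_n$;
- for each $t<n$, the nodes $D$ steps below $p_t$ that lie outside the subtree rooted at $p_{t+1}$.

**Theorem 4.** *Let $1\le\ell<L\le H$.*

1. *Every MDP satisfies $V^L\le A^{D-1}\big(1+(A-1)n\big)\,U^\ell$.*
2. *Every tree satisfies $V^L\le\max_p|F(p)|\cdot U^\ell$ and $\rho_{\ell,L}(P)=\max_p|F(p)|$.*

*The two constants coincide for the complete $A$-ary tree. Hence*
$$\max_P\ \rho_{\ell,L}(P)=A^{L-\ell-1}\big(1+(A-1)(H-L+1)\big).$$

The proof is in Appendix B.

*Proof sketch.* At each node, take as the default the action that is best for the rewards the $L$-step agent cannot yet see. Any other action beats it by at most the visible rewards that this other action leads to. This bounds $V^L$ by the total value of $1+(A-1)n$ strategies, each of which opens one batch of length $L-1$. Shortening the batch costs a factor of $A$ per step. ∎

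The freedom to time the batch is essential. For $H=L=\ell+1$, the constant in Theorem 4 is $A$. For the same horizon and $\ell\ge2$, [11] gives an environment with $V^\ell>1/2$ in which every constant batch length up to $\ell$ earns at most $A^{1-\ell/2}$.

**Dependence on the number of states.** The complete tree is large. When states are scarce, Theorem 1 supplies the missing bound.

**Proposition 5.** *Every MDP satisfies $V^H\le\big(1+(S-1)\lfloor (H-1)/\ell\rfloor\big)U^\ell$. If $\ell<L\le H$, $S\ge5$ and $H\ge2\big(\ell+\min\{D,\lceil\log_AS\rceil\}\big)$, then over MDPs with $S$ states,*
$$\frac H{28}\min\Big\{A^{L-\ell},\frac S\ell\Big\}\ \le\ \sup_P\rho_{\ell,L}(P)\ \le\ H\min\Big\{A^{L-\ell},\frac S\ell\Big\}.$$

**General kernels.** For a given $P$, the one-step formula also controls longer ranges.

**Proposition 6.** *For all $1\le m\le\ell\le L$, every MDP satisfies $V^L\le\frac\ell m\,\rho_{1,\,L-\ell+m}(P)\,U^\ell$.*

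**Transition lookahead.** Suppose that each table also reveals the realized next states, as in [11], and denote the resulting values by $\tilde V^L$. Each batch boundary then multiplies the ratio by about $S$, where before it added about $S$.

**Proposition 7.** *Let $\ell<H$ and $m=\lfloor(H-1)/\ell\rfloor$. Then $\tilde V^H\le S^m\tilde V^\ell$. If $A\ge S-1\ge1$, some environment has $\tilde V^{\ell+1}=(S-1)^m\tilde V^\ell>0$.*

These three propositions are proved in Appendix C.

**Comparison to no lookahead.** The proof of Theorem 4(1) also runs with $\ell=0$, where it sharpens the bound $nA^L$ of [12] to $A^{L-1}(1+(A-1)n)$. This agrees with the ratio $n(A-1)A^{L-1}$ of their tree with $A^{L-1}+1$ states. Their Theorem 2 also lists $n(A^L-1)$ as attainable. That value exceeds our upper bound for $L\ge2$ and large $n$, and appears to be a misprint.

**Learning.** All our upper bounds for reward lookahead are stated in terms of ABP values. With deterministic transitions and rewards in $[0,1]$, the AL-UCB algorithm of [11] has regret $\tilde O(\sqrt{H^3SK\ell}+H^3S^2\ell)$ against $U^\ell$ over $K$ episodes. It therefore attains these ratios, up to this regret, without knowing the environment.

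## 5 Conclusions and Future Work

We used the Bellman equations of adaptive batching to compare agents with different amounts of foresight. We found the exact prophet constant of every MDP for one-step lookahead and for every consistent batching rule. For arbitrary $\ell<L$, we found the exact constant of every tree and the exact worst case.

We did not obtain an exact formula for $\rho_{\ell,L}(P)$ when $\ell\ge2$ and $P$ is a general kernel. There, Theorem 1 and Proposition 6 give only upper bounds. It would also be interesting to treat identically distributed rewards and noisy forecasts, and to learn whether one sampled episode suffices for a ratio of order $\kappa$.

## References

[1] G. Aggarwal, A. Gupta, Y. Wang, M. Zhao. Nearly tight bounds for asymmetric trading prophets via two-sided OCRS. arXiv:2612.47460.

[2] Y. Azar, N. Buchbinder, R. Levin, O. Vardi. Trading prophets with initial capital. arXiv:2510.16516.

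[3] D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

[4] A. Cristi, S. Oren. Planning against a prophet: a graph-theoretic framework for making sequential decisions. *EC*, 2024. arXiv:2406.13911.

[5] M. Davis, I. Karatzas. A deterministic approach to optimal stopping. In *Probability, Statistics and Optimisation*, Wiley, 1994.

[6] R. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 1950.

[7] T. Hill, R. Kertz. Ratio comparisons of supremum and stop rule expectations. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1981.

[8] J. Jia et al. Online resource allocation in Markov chains. *The Web Conference*, 2023.

[9] U. Krengel, L. Sucheston. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*, 1978.

[10] N. Merlis. Reinforcement learning with lookahead information. *NeurIPS*, 2024. arXiv:2406.02258.

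[11] N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418.

[12] N. Merlis, D. Baudry, V. Perchet. The value of reward lookahead in reinforcement learning. *NeurIPS*, 2024. arXiv:2403.11637.

[13] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[14] C. Pla, H. Richard, M. Abeille, V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.

[15] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Proofs for Section 3

Throughout, $c=(h,s)$, and $\langle\cdot,\cdot\rangle$ sums over nodes.

### A.1 Upper Bound in Theorem 1

Define $u_c=\mathfrak Q_c(R)-\mathfrak Q_c(0)$ and $w_c=\mathbb E[u_c]$. Here $\mathfrak Q_c(0)$ sets the rewards of the batch to zero and keeps the terminal values $U$. Since rewards are nonnegative, $u_c\ge0$. Also, $u_c$ depends only on $R_h,\dots,R_{h+B_c-1}$. By (1),
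$$U_h(s)=\mathfrak Q_c(0)+w_c.\tag{3}$$
The batches partition the episode, so every trajectory satisfies
$$\sum_c\mathbf 1_{E_c}\big(U_{h+B_c}(s_{h+B_c})-U_h(s)\big)=-U(B).\tag{4}$$

**Blind policies collect little surplus.** Let $\sigma$ be blind. On $E_c$, the conditional expectation of $U_{h+B_c}(s_{h+B_c})$ given $s_{1:h}$ is at most $\mathfrak Q_c(0)$. Taking expectations in (4) and using (3),
$$\langle d^\sigma,w\rangle\le U(B).$$
Since $w\ge0$, the definition of the covering number gives
$$\langle f,w\rangle\le\operatorname{cov}(f)\,U(B).\tag{5}$$

**The gain of an $L$-step policy.** Let $\pi$ be an $L$-step policy, with value $V^\pi$. Let $\mathcal G_h$ be generated by all reward tables, the seed of $\pi$ and $s_{1:h}$. Given $\mathcal G_h$, the policy is a deterministic history-dependent policy in an MDP with known rewards. Therefore, on $E_c$,
$$\mathbb E\Big[\sum_{t=h}^{h+B_c-1}R_t(s_t,a_t)+U_{h+B_c}(s_{h+B_c})\,\Big|\,\mathcal G_h\Big]\le\mathfrak Q_c(R)=U_h(s)+u_c-w_c.$$
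Multiplying by $\mathbf 1_{E_c}$, summing over $c$ and using (4),
$$V^\pi\le U(B)+\sum_c\mathbb E[\mathbf 1_{E_c}u_c]-\langle d^\pi,w\rangle.\tag{6}$$

**Decorrelation.** Let $\tau=\tau(c)$. By the same conditioning, $\Pr(E_c\mid\mathcal G_\tau)\le q_c(s_{1:\tau})$. If $\tau=1$, the history $s_{1:\tau}$ is constant. Otherwise it results from actions up to step $\tau-1$, and these see tables only up to step $\tau+L-2=h-1$. In both cases, $s_{1:\tau}$ is independent of $u_c$. As $u_c$ is nonnegative and $\mathcal G_\tau$-measurable,
$$\mathbb E[\mathbf 1_{E_c}u_c]\le\mathbb E[q_c(s_{1:\tau})\,u_c]=\bar d^\pi_L(c)\,w_c.\tag{7}$$

Combining (5)–(7),
$$V^\pi\le U(B)+\langle\bar d_L^\pi-d^\pi,w\rangle\le\big(1+\operatorname{cov}(\bar d_L^\pi-d^\pi)\big)U(B).\tag{8}$$
Finally, $d^\pi$ and $\bar d^\pi_L$ depend only on the law of the state trajectory. A blind policy reproduces this law by running $\pi$ on a privately sampled copy of the rewards. The factor in (8) is thus at most $\Gamma_L(B)$. ∎

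### A.2 Lower Bound in Theorem 1

Let $B$ be consistent, let the blind policy $\pi$ attain the maximum in $\Gamma_L(B)$, and set $f=\bar d^\pi_L-d^\pi$. If $\operatorname{cov}(f)=0$, constant rewards attain the ratio $\Gamma_L(B)=1$. Otherwise, linear programming duality gives $w\ge0$, supported where $f>0$, such that
$$\langle f,w\rangle=\operatorname{cov}(f),\qquad\max_{\sigma\text{ blind}}\langle d^\sigma,w\rangle=1.$$
In particular, $w$ is supported on checkpoints, where $E_c$ is simply the event $s_h=s$.

**The rewards.** Let $\Phi_{H+1}\equiv0$ and
$$\Phi_h(s)=w_{(h,s)}+\max_a(P_h\Phi_{h+1})(s,a).$$
This is the optimal value for the deterministic rewards $w$, so $\Phi_1(s_1)=1$. Define
$$g_h(s,a)=\max_{a'}(P_h\Phi_{h+1})(s,a')-(P_h\Phi_{h+1})(s,a)\ \ge0.$$
Then $g_h(s,a)+w_{(h,s)}=\Phi_h(s)-(P_h\Phi_{h+1})(s,a)$. No policy sees transitions in advance, so this telescopes in expectation. Every policy, whatever its reward lookahead, satisfies
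$$\mathbb E\sum_h\big(g_h(s_h,a_h)+w_{(h,s_h)}\big)=1.\tag{9}$$

Fix one action $a_c$ at each node. For independent $\xi_c\sim\operatorname{Ber}(\epsilon)$, set
$$R_h(s,a)=g_h(s,a)+\frac{w_c\,\xi_c}{\epsilon}\,\mathbf 1\{a=a_c\}.$$
These entries are mutually independent and take at most two values each. Rescaling them into $[0,1]$ does not change any ratio. By (9), the value of any policy is
$$1+\sum_cw_c\big(\Pr(E_c,\ a_h=a_c\mid\xi_c=1)-\Pr(E_c)\big).\tag{10}$$

**ABPs earn at most 1.** Fix the seed of an ABP with rule $B$, the transition noise and $R_1,\dots,R_{h-1}$. Suppose $E_c$ occurs for one value of the remaining tables. Then no action before step $h$ used those tables, so $E_c$ occurs for all their values. Thus $E_c$ is independent of $\xi_c$, and (10) gives $U(B)\le1$.

**An $L$-step policy earns almost $\Gamma_L(B)$.** Follow $\pi$ until some node $c$ with $w_c\xi_c>0$ becomes visible, breaking ties arbitrarily. From then on, maximize the probability of $E_c$, and play $a_c$ on arrival.

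Given $\xi_c=1$, all the other variables vanish with probability at least $1-SH\epsilon$. In that case the switch happens at step $\tau(c)$. Hence, whenever $w_c>0$,
$$\Pr(E_c,\ a_h=a_c\mid\xi_c=1)\ge\bar d^\pi_L(c)-SH\epsilon.$$
With probability at least $1-SH\epsilon$ all the variables vanish, so $\Pr(E_c)\le d^\pi(c)+SH\epsilon$. By (10),
$$V^L\ge1+\langle f,w\rangle-2SH\epsilon\|w\|_1,$$
which tends to $\Gamma_L(B)$ as $\epsilon\to0$. ∎

### A.3 Proof of Corollary 3

Order the vertices topologically as $v_1,\dots,v_{H+1}$. The state at step $h$ is a vertex $v_j$ with $j\ge h$. If $j=h$, the node is *active*, and its actions are the outgoing edges. If $j>h$, the node is *idle*, and its only action stays at $v_j$ and pays zero. The proofs above do not require a common action set.

Take $B=\mathbf 1$ and $L=H$. By (1), the optimal one-step policy uses only the rewards at its current node, so $V^1$ is the online value in $G$. Transitions are deterministic, so $V^H$ is the prophet's value.

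Theorem 1 holds in this model with $f$ set to zero at idle nodes. In the upper bound, $u_c=0$ at idle nodes, so they drop out of (8). In the lower bound, $w$ is supported on active nodes, and $g$ vanishes at nodes with one action. The constructed rewards therefore vanish at idle nodes, as required.

A deterministic $\pi$ follows a path $p$, and then $f$ is the indicator of $X=V(G)\setminus p$. A path meets an antichain at most once, so $\operatorname{cov}(f)\ge\operatorname{width}(X)$. Dilworth's theorem [6] partitions $X$ into $\operatorname{width}(X)$ chains. Each chain extends to a source–sink path, and the uniform mixture of these paths shows equality. Finally, removing $p$ deletes at most one vertex of a largest antichain, so $\operatorname{width}(X)\in\{k-1,k\}$. ∎

## B Proof of Theorem 4

### B.1 Upper Bounds

A *single-batch strategy of range $k$* plays blindly before a fixed step $t\le H-k+1$. It then reads $R_t,\dots,R_{t+k-1}$ and plays optimally for these $k$ steps. Its value counts only the rewards up to the end of this batch. Let $W^k$ be the best such value. Using unit batches at all other steps shows that $W^\ell\le U^\ell$.

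Let $M^k_t(s)$ be the optimal expected reward over steps $t,\dots,t+k-1$ from state $s$, given the tables. With $M^0\equiv0$,
$$M_t^k(s)=\max_aX^k_t(s,a),\qquad X_t^k(s,a)=R_t(s,a)+(P_tM^{k-1}_{t+1})(s,a)\ \ge0.$$
Note that $\mathbb E[X^k_t(s,a)]$ is earned by playing $a$ blindly and then opening a batch of length $k-1$.

**Step 1: shortening a batch.** We have $M^k_t(s)\le\sum_aX^k_t(s,a)$, and the rewards before step $t$ are nonnegative. The value of a range-$k$ strategy is therefore at most the total value of $A$ strategies of range $k-1$, one for each action at step $t$. Thus
$$W^k\le AW^{k-1}.\tag{11}$$

**Step 2: a default action.** Let $G_t(s)$ be the optimal value of an $L$-step agent that starts at $(t,s)$, so that $V^L=G_1(s_1)$. Fix $t\le n$ and $s$, and let $I=(R_t,\dots,R_{t+L-1})$. For each action $a$, define:

- $Y_a$, the optimal expected total reward given $I$, when the first action is $a$;
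- $Z_a$, the same quantity when only rewards at steps $t+L,\dots,H$ count.

By independence between steps, $Z_a$ does not depend on $I$. The rewards in $I$ are nonnegative, and no policy that starts with $a$ collects more than $X_t^L(s,a)$ of them in conditional expectation. Hence
$$Z_a\le Y_a\le Z_a+X^L_t(s,a).$$
Let $a^*=\sigma_t(s)$ maximize $Z_a$. This defines a blind Markov policy $\sigma$. For $a\ne a^*$,
$$Y_a\le Z_{a^*}+X^L_t(s,a)\le Y_{a^*}+X^L_t(s,a).$$

We have $G_t(s)=\mathbb E[\max_aY_a]$. After a fixed first action, the next state is independent of the rewards, and the agent is an $L$-step agent starting at step $t+1$. So $\mathbb E[Y_{a^*}]=\mathbb E[R_t(s,a^*)]+(P_tG_{t+1})(s,a^*)$, and
$$G_t(s)\le\mathbb E[R_t(s,a^*)]+(P_tG_{t+1})(s,a^*)+\sum_{a\ne a^*}\mathbb E[X_t^L(s,a)].$$

**Step 3: unrolling.** At step $n+1$, exactly $L-1$ steps remain, so $G_{n+1}(s)=\mathbb E[M^{L-1}_{n+1}(s)]$. Iterating the last inequality gives
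$$V^L\le\mathbb E^\sigma\Big[\sum_{t=1}^nR_t(s_t,a_t)+M^{L-1}_{n+1}(s_{n+1})\Big]+\sum_{t=1}^n\mathbb E^\sigma\Big[\sum_{a\ne\sigma_t(s_t)}X^L_t(s_t,a)\Big].\tag{12}$$

The first term is the value of a range-$(L-1)$ strategy. Number the non-default actions at each node by $j=1,\dots,A-1$. The term $(t,j)$ of the double sum is at most the value of the strategy that follows $\sigma$, plays the $j$th alternative at step $t$, and then opens a batch of length $L-1$. Hence $V^L\le(1+(A-1)n)W^{L-1}$. Applying (11) a total of $D-1$ times proves part 1.

**Trees.** Merge actions that lead to the same child, giving the merged action the largest of their rewards. All the agents being compared see the current table, so $V^L$ and $U^\ell$ do not change.

Now $\sigma$ traces a path $p$. Inequality (12) uses one strategy that opens at $p_{n+1}$, and one for each child of $p_1,\dots,p_n$ that is off the path. Step 1 replaces a strategy that opens at a node by one strategy for each child of that node. After $D-1$ repetitions, there is one range-$\ell$ strategy for each node of $F(p)$. Thus $V^L\le|F(p)|\,U^\ell$. ∎

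### B.2 Lower Bounds

**Lemma 8.** *Suppose transitions are deterministic. Let $p$ be a path, and let $v_1,\dots,v_M$ be nodes at steps $h_1,\dots,h_M$, no two of which lie on a common path. Assume that for each $i$:*

1. *there is a node $y_i$ at step $h_i+\ell-1$ that can be reached only through $v_i$;*
2. *$v_i$ can be reached from $p_t$ for some $t\ge h_i-D$.*

*Then $\rho_{\ell,L}(P)\ge M$.*

*Proof.* Let all actions at $y_i$ pay $\xi_i/\epsilon$, for independent $\xi_i\sim\operatorname{Ber}(\epsilon)$. All other rewards are zero.

Whether an $\ell$-step policy visits $v_i$ is decided by its actions up to step $h_i-1$. These see tables only up to step $h_i+\ell-2$, so the visit is independent of $\xi_i$. The policy's value is therefore at most $\sum_i\Pr(\text{visit }v_i)\le1$.

An $L$-step policy that follows $p$ sees $\xi_i$ by the step $t$ in condition 2, since $t+L-1\ge h_i+\ell-1$. It can thus reach $y_i$ whenever $\xi_i$ is the only nonzero variable. Hence $V^L\ge M(1-\epsilon)^{M-1}$. Let $\epsilon\to0$. ∎

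In a tree, no two nodes of $F(p)$ lie on a common path. Each is $D$ steps below a node of $p$. Each is also at a step no later than $n+D=H-\ell+1$, so it has a descendant $\ell-1$ steps below it. Lemma 8 gives $\rho_{\ell,L}(P)\ge|F(p)|$, which completes part 2.

For the complete $A$-ary tree,
$$|F(p)|=A^D+(n-1)(A-1)A^{D-1}=A^{D-1}\big(1+(A-1)n\big).\qquad∎$$

## C Remaining Proofs for Section 4

### C.1 Proof of Proposition 5

**Upper bounds.** Start batches at steps $1,1+\ell,1+2\ell,\dots$, and let $f=d^*-d^\pi$. This function vanishes at step $1$. Cover each later checkpoint $c$ by a policy that reaches it with probability $d^*(c)$, using weight
$$f(c)/d^*(c)\le1-d^\pi(c).$$
At each of the $\lfloor(H-1)/\ell\rfloor$ later batch starts, these weights sum to at most $S-1$. Theorem 1 gives the first claim. Its constant is at most $SH/\ell$, and the constant of Theorem 4(1) is at most $HA^D$.

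**Parameters of the lower bound.** Let $S'=\lfloor(S-2)/3\rfloor\ge S/7$, and set
$$g=\lceil\ell/S'\rceil,\qquad N=\min\big\{\max\{1,\lfloor S'/\ell\rfloor\},\ (A-1)A^{D-1}\big\}.$$
If $S'\ge\ell$, then $g=1$. Otherwise $N=1$ and $g\le2\ell/S'$. In both cases,
$$N\lceil\ell/g\rceil\le S',\qquad N/g\ge\tfrac12\min\{A^D,S'/\ell\}.\tag{13}$$
Let $d\ge1$ be minimal with $(A-1)A^{d-1}\ge N$. Then $d\le\min\{D,\lceil\log_AS\rceil,N\}$, so $T=H-\ell-d+1\ge H/2$.

**Construction.** The agent starts in a waiting state, where one action keeps it waiting. At each step $t\in\{1,1+g,1+2g,\dots\}$ with $t\le T$, the other $A-1$ actions lead into a new tree. This tree has $\lceil N/A^{d-j}\rceil$ nodes at step $t+j$, for $j=1,\dots,d$. Each of its $N$ nodes at step $t+d$ begins a separate line of $\ell$ nodes. The ends of the lines, and all unused actions, lead to an absorbing state.

Fix a step. Distinct trees are then at distinct depths, so the number of tree nodes outside lines is at most $\sum_{i=1}^{d-1}\lceil N/A^i\rceil\le2N\le2S'$. By (13), there are at most $S'$ line nodes. Since kernels may depend on the step, $3S'+2\le S$ states suffice.

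Apply Lemma 8 to the waiting path and the first nodes of the lines. By (13), their number is
$$N\lceil T/g\rceil\ \ge\ \frac{HN}{2g}\ \ge\ \frac H{28}\min\{A^D,S/\ell\}.\qquad∎$$

### C.2 Proof of Proposition 6

For $j\in\{1,\dots,\ell\}$, let the rule $B^j$ start batches at step $1$ and at all steps $h\equiv j\pmod\ell$. Let $R^j$ keep the tables $R_t$ with $(t-j)\bmod\ell\ge\ell-m$ and set the others to zero. Each table is kept for exactly $m$ values of $j$. A policy for $R$ can be run on $R^j$ by privately sampling the missing tables. Hence
$$mV^L(R)\le\sum_jV^L(R^j).$$

Run the proof in A.1 with rewards $R^j$ and rule $B^j$, and let $L'=L-\ell+m$. For a checkpoint at step $h>1$, the surplus $u_c$ depends only on tables from step $h+\ell-m$ onward. Take $\tau=\max\{1,h-L'+1\}$. The history $s_{1:\tau}$ is constant or depends only on tables up to step $\tau+L-2=h+\ell-m-1$. So (7) holds with $L'$ in place of $L$. It holds trivially at step $1$. Therefore
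$$V^L(R^j)\le\Gamma_{L'}(B^j)\,U^\ell(R^j)\le\Gamma_{L'}(B^j)\,U^\ell(R),$$
where the last step uses the monotonicity of (1) in the rewards.

For $B^j$, the functions $d^\pi$ and $\bar d^\pi_{L'}$ agree with those of the unit rule at checkpoints and vanish elsewhere. Thus $\Gamma_{L'}(B^j)\le\Gamma_{L'}(\mathbf 1)=\rho_{1,L'}(P)$. Summing over $j$ completes the proof. ∎

### C.3 Proof of Proposition 7

**Upper bound.** Start batches at $t_i=1+i\ell$, for $i=0,\dots,m$. As in [11], let $\mathfrak S_i(s)$ be the set of end states reachable from $s$ in batch $i$. Let $\mathfrak J_i(s,s')\ge0$ be the best reward of a realized path to $s'$. The prophet's realized value $O_i$ and the batching value $\tilde U_i$ vanish for $i=m+1$ and satisfy
$$O_i(s)=\max_{s'\in\mathfrak S_i(s)}\{\mathfrak J_i(s,s')+O_{i+1}(s')\},\qquad \tilde U_i(s)=\mathbb E\max_{s'\in\mathfrak S_i(s)}\{\mathfrak J_i(s,s')+\tilde U_{i+1}(s')\}.$$

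We show by backward induction that $\mathbb E[O_i]\le S^{m-i}\tilde U_i$. Equality holds for $i=m$. For $i<m$, bound the maximum by a sum, and use that $O_{i+1}$ is independent of batch $i$:
$$\mathbb E[O_i(s)]\le\mathbb E\sum_{s'\in\mathfrak S_i(s)}\big(\mathfrak J_i(s,s')+S^{m-i-1}\tilde U_{i+1}(s')\big)\le S^{m-i}\tilde U_i(s).$$
Taking $i=0$ proves the claim.

**Lower bound.** Take $S-1$ live states and one absorbing state. At step $t_0$, the agent may move to any live state. At steps other than $t_0,\dots,t_m$, the state does not change. At each step $t_i$ with $i\ge1$, one live state is declared lucky, uniformly and independently. For $i<m$, an agent in the lucky state may move to any live state, and an agent elsewhere is absorbed. At $t_m$, the lucky state pays $1$. There are no other rewards.

At step $t_{i-1}$, an $(\ell+1)$-step agent sees the table of step $t_i$, so it earns $1$. An $\ell$-step agent does not see this table and must guess correctly $m$ times. Its optimal value is $(S-1)^{-m}$. ∎
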